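# Loss of Plasticity in Deep ReLU Networks: Theory and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network loses plasticity when training on a long sequence of tasks leaves it unable to learn new ones. The effect is well documented, but to our knowledge it has not been proved for deep ReLU networks. We prove it for ReLU and leaky ReLU networks of every depth and width, trained from a small output layer by constant-step SGD on the squared loss. The tasks are arbitrary on a finite input set, except that each has a random sign and labels of size at most $\sigma$. As $\sigma\to0$, the squared lengths of all steps taken in the first $S/\sigma^2$ tasks add up to at most the initial squared norm of the last hidden layer, however large $S$ is. The average advantage over the zero predictor is therefore $O(S^{-1/2})$. For randomly relabeled data this time scale is sharp: the network solves $\Theta(\sigma^{-2})$ consecutive tasks, and its last hidden layer then fades out. Our upper bounds need neither smoothness nor a rank condition.

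## 1 Introduction

Neural networks are often trained on data that change over time. Experiments show that ordinary gradient training then gradually destroys their ability to learn. This *loss of plasticity* has been observed in continual supervised learning [7], reinforcement learning [15, 17] and language models [9]. A related effect appears in warm starting [1]. The basic theoretical problem is to show that it must happen. Does a deep network that initially learns every task become unable to learn, merely by being trained on more tasks? If so, after how many?

Earlier theory falls into three groups. The first studies states in which learning is slow or impossible. Joudaki et al. [10] describe sets of frozen or cloned units that gradient methods cannot leave, and Lyle et al. [16] explain how normalization turns weight growth into a decaying learning rate. The second treats very small models. For instance, Zhao et al. [18] establish a failure to adapt in a ReLU network with two units. The third shows that gradient noise drives SGD toward flat or degenerate solutions [2, 4, 6, 14]. Its general results concern smooth models and noise drawn afresh at each step. None of these results covers a plain deep ReLU network on a stream of learnable tasks.

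The mechanism studied here is visible in the model $f=a\,\mathrm{ReLU}(w)$ with $w>0$. One gradient step changes $w^2-a^2$ by exactly $(\Delta w)^2-(\Delta a)^2$. If the target switches between $+\sigma$ and $-\sigma$, then $a$ stays small and does almost all the moving. Every step of $a$ is thus paid for out of $w^2$, and the feature shrinks until nothing can be learned from it.

The same identity holds in deep networks. It is the discrete form of a known conservation law [8, 13]. The difficulty is to show that the output layer stays small. Features of a deep network can become nearly dependent, which leaves directions of the output layer with almost no restoring force. Moreover, labels within a task are correlated, and the kinks of the ReLU can turn such noise into a drift. We control both effects, using an extension theorem of Kirchheim, Kopecká and Müller [11] from the theory of alternating projections. This gives a finite budget for all parameter movement, a bound on the average performance, and a matching lower bound on the time to failure.

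Section 2 fixes the setting and Section 3 states the main results. Section 4 treats the output layer, Section 5 works out the example of random relabeling, and Section 6 concludes. Proofs are in the appendices.

## 2 Mathematical setup

Let $\mathcal X$ be a finite set of input vectors, and let $\phi(z)=\max\{z,\nu z\}$ with $\nu\in[0,1)$. The ReLU is the case $\nu=0$. A network with $L\ge1$ hidden layers of arbitrary widths is given by $h^0=x$ and
$$z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\phi(z^\ell),\qquad f(x;\theta)=\langle a,h^L\rangle .$$
We call $a\in\mathbb R^p$ the *head*. We collect the hidden parameters in $w\in\mathbb R^q$, and write $\theta=(a,w)$ and $h(x;w)=h^L$.

A *pattern* $\pi$ assigns a slope $\pi_j\in\{\nu,1\}$ to each hidden unit $j$. Replacing each activation by multiplication with its slope gives pre-activations $z_j^\pi(x;w)$ and features $h^\pi(x;w)$ that are polynomials in $w$. The pattern realized at $(x,w)$ has $\pi_j=1$ exactly when $z_j(x;w)>0$. As in backpropagation, $\nabla_wf$ means the gradient of $\langle a,h^\pi\rangle$ for the realized pattern.

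A *task* consists of $K$ minibatches of $m$ examples from $\mathcal X\times[-1,1]$, together with a test distribution on this set. Fix any sequence of tasks, possibly depending on $\sigma$, with test distributions $\mu_1,\mu_2,\dots$. All labels of task $k$ are multiplied by $\sigma\epsilon_k$, where the $\epsilon_k$ are independent uniform signs. In a binary task, this means that a coin decides which class is called positive. Random tasks and minibatches that are independent of the signs are covered by conditioning.

Task $k$ starts at step $T_k=(k-1)K$, and $k(t)$ denotes the task containing step $t$. For the minibatch $(x_{t,i},y_{t,i})_{i\le m}$, let $H_t(w)$ and $J_t(a,w)$ be the matrices with columns $h(x_{t,i};w)/\sqrt m$ and $\nabla_wf(x_{t,i};a,w)/\sqrt m$. Let $y_t=(y_{t,i}/\sqrt m)_i$, so that $|y_t|\le1$. With
$$f_t=H_t(w_t)^\top a_t,\qquad r_t=f_t-\sigma\epsilon_{k(t)}y_t,$$
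SGD on the squared loss is
$$a_{t+1}=a_t-\eta H_t(w_t)r_t,\qquad w_{t+1}=w_t-\eta J_t(a_t,w_t)r_t. \tag{2.1}$$
There is no weight decay, and nothing is reset between tasks. We write $\Delta\theta_t=\theta_{t+1}-\theta_t$. Define
$$\mathcal E_\ell(w)=\|W^\ell\|_F^2+\sum_{i=\ell}^L|b^i|^2,\qquad \mathcal B=\min_\ell\mathcal E_\ell(w_0),$$
$$\mathcal K=\{w:\mathcal E_\ell(w)\le\mathcal E_\ell(w_0)+1\text{ for all }\ell\},\qquad R=\max_{x\in\mathcal X,\,w\in\mathcal K}|h(x;w)|.$$
The set $\mathcal K$ is compact and convex.

**Standing assumption.** The architecture, $\mathcal X$, $w_0$, $K$, $m$ and $\eta>0$ are fixed, and $\eta R^2\le1$. The initial head is deterministic and satisfies $|a_0|\to0$ as $\sigma\to0$.

For example, $a_0=0$ is allowed. Equivalently, the labels have unit size, the output is multiplied by $1/\sigma$, and the step size is $\eta\sigma^2$. This is the lazy scaling of [5], in which any fixed number of tasks is learned by a kernel method that does not degrade.

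We say that an event holds *with high probability* if its probability tends to 1 as $\sigma\to0$, uniformly over task sequences. Let $F_k=f(\cdot\,;\theta_{kK})$ be the network after task $k$. Its *gain* over the zero predictor is
$$G_k=\int\Big[y^2-\big(F_k(x)/\sigma-\epsilon_ky\big)^2\Big]\,d\mu_k(x,y).$$
For labels $\pm1$, a perfect fit has gain 1.

## 3 Plasticity bounds and asymptotic properties

The first theorem says that the squared length of every step is deducted from every hidden layer.

**Theorem 3.1.** *Let $S,\gamma>0$. With high probability, for all $t\le KS/\sigma^2$ and all $\ell$, we have $w_t\in\mathcal K$, $|a_t|\le\gamma$ and*
$$\Big|\,\mathcal E_\ell(w_t)+\sum_{i<t}|\Delta\theta_i|^2-\mathcal E_\ell(w_0)\Big|\le\gamma .$$
*In particular, $\sum_{i<t}|\Delta\theta_i|^2\le\mathcal B+\gamma$.*

*Proof.* See Appendix A. ∎

The budget $\mathcal B$ does not grow with $S$. Learning a task requires a movement of order $\sigma$, which costs order $\sigma^2$. This limits the number of tasks that can be learned.

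**Theorem 3.2.** *Let $S,\gamma>0$ and $M=\lfloor S/\sigma^2\rfloor$. With high probability,*
$$\frac1M\sum_{k=1}^M\ \max_{x\in\mathcal X}\frac{|F_k(x)-F_{k-1}(x)|^2}{\sigma^2}\le\frac{KR^2\mathcal B}{S}+\gamma$$
*and*
$$\frac1M\sum_{k=1}^MG_k\le2R\sqrt{\frac{K\mathcal B}{S}}+\gamma .$$

*Proof.* See Appendix B. ∎

For large $S$, a typical task thus leaves the predictions almost unchanged, and the average advantage over predicting zero disappears. This holds however easy the tasks are. It also holds for the leaky ReLU, whose slope never vanishes.

## 4 Stability of the output layer

The main step behind Theorem 3.1 is the following.

**Theorem 4.1.** *For all $S,\delta>0$, with high probability $|a_t|\le\delta$ for every $t\le KS/\sigma^2$.*

*Proof.* See Appendix C. ∎

A random walk with steps of size $\sigma$ would travel a distance of order $\sqrt S$ in this time. To obtain $o(1)$, we bound the growth of $|a|^2$ per step, averaged over blocks of tasks, by $C\sigma^2|a|^2\log(1/|a|)$. This rate satisfies Osgood's uniqueness condition, so the head cannot escape from zero. No rate $\sigma^2|a|^{2-c}$ with $c>0$ would suffice.

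### 4.1 A squared distance adapted to the kinks

We need to show that $w$ moves no faster than a diffusion, up to a logarithm. The constant must not deteriorate when kinks become nearly parallel. For this we quote the following theorem, which is also restated in [12].

**Theorem 4.2** (Kirchheim, Kopecká and Müller [11]). *For all $N$ and $q$ there is a constant $c=c(N,q)$ with the following property. Given $N$ affine subspaces of $\mathbb R^q$ and points $u,v$ with $|u-v|=1$, there is a differentiable $\Phi:\mathbb R^q\to\mathbb R$ such that $\Phi(v)-\Phi(u)=1$, the map $\nabla\Phi$ is $c$-Lipschitz, and on each of the subspaces $\nabla\Phi$ is parallel to that subspace.*

We use it in the following form.

**Lemma 4.3.** *Let $\lambda_1,\dots,\lambda_N$ be affine functions on $\mathbb R^q$, and let $w^*\in\mathbb R^q$. There is a function $\Psi$ with $C$-Lipschitz gradient such that $\Psi(w^*)=0$, $\nabla\Psi(w^*)=0$, and for all $w$ and $i$,*
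$$\Psi(w)\ge|w-w^*|^2,\qquad|\langle\nabla\lambda_i,\nabla\Psi(w)\rangle|\le C|\lambda_i(w)|.$$
*The constant $C$ depends only on $N$ and $q$.*

*Proof.* See Appendix D. ∎

The gradient of a network jumps across a kink in the normal direction. Since $\nabla\Psi$ is tangent there, the jump does not affect the evolution of $\Psi$ to first order.

### 4.2 Second moment analysis

**Theorem 4.4.** *There is a constant $C$ such that the following holds for every $\kappa\in(0,1/8]$ and all $\sigma\le\sigma_0(\kappa)$. Start (2.1) at the beginning of a task from a deterministic state $(\bar a,\bar w)$ with $\rho^2:=|\bar a|^2+\kappa\le1/4$, and run it for $n=K\lceil\rho^{-2}\rceil$ steps. Suppose that the hidden parameters stay in $\mathcal K$ for every choice of signs. Then the final head satisfies*
$$\mathbb E|a_n|^2\le|\bar a|^2+C\sigma^2\log(1/\rho^2).$$
*Neither $C$ nor $\sigma_0$ depends on the tasks or on the starting state.*

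*Proof.* See Appendix E. ∎

### 4.3 Comparison against label-noise analyses

The case $K=m=1$ is SGD with fresh label noise around the zero target. For smooth models, such noise is known to reduce a measure of sharpness [2, 6, 14]. The limit theorem of [14] also assumes a manifold of minimizers on which the Hessian has constant rank. Here the trajectory may stay on kinks, the rank may drop, and the labels may persist long enough for every task to be fitted. For $K=1$, the label part of each hidden update is a martingale difference. This fails for $K>1$, because the gates then depend on the sign of the current task.

## 5 Example: random relabeling

In *random relabeling*, each task assigns new independent uniform labels $\pm\sigma$ to all points of $\mathcal X$. Training consists of $K$ full-batch steps, so $m=|\mathcal X|$ and $H_t=H$ does not depend on $t$. The test distribution is uniform on the labeled points. We first show that early tasks are solved.

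**Theorem 5.1.** *Let $a_0=0$ and $H(w_0)^\top H(w_0)\succeq2\mu I$ with $\mu>0$, and put $\beta=\eta\mu$. There is $c>0$ such that, uniformly over all labels and all $k\le c/\sigma^2$,*
$$G_k\ge1-9\beta^{-2}(1-\beta)^{2K}-o(1)\qquad(\sigma\to0).$$

*Proof.* See Appendix F. ∎

**Corollary 5.2.** *In Theorem 5.1, take $K$ so large that $9\beta^{-2}(1-\beta)^{2K}<1/2$. Let $\tau$ be the first task with gain below $1/2$. With high probability,*
$$\frac{c}{\sigma^2}\le\tau\le\frac{17KR^2\mathcal B}{\sigma^2}.$$

*Proof.* The lower bound is Theorem 5.1. For the upper bound, Theorem 3.2 with $S=17KR^2\mathcal B$ and small $\gamma$ gives an average gain below $1/2$. ∎

Late in the stream, the units of the last hidden layer become inactive.

**Corollary 5.3.** *Under random relabeling, let $S,\gamma>0$ and $M=\lfloor S/\sigma^2\rfloor$. With high probability,*
$$\frac1M\sum_{k=1}^M\frac1m\sum_{x\in\mathcal X}|h(x;w_{T_k})|^2\le\frac{2m\mathcal B}{\eta^2S}+\gamma.$$

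*Proof.* See Appendix G. ∎

Since $|\nabla_\theta f|^2=|h|^2+O(|a|^2)$ on $\mathcal K$, the whole tangent kernel fades as well.

## 6 Conclusion

We have proved that constant-step SGD makes ReLU networks of any depth lose plasticity. The norm of the hidden layers is a budget that every step draws on, and for random relabeling the network solves $\Theta(\sigma^{-2})$ consecutive tasks before it first fails.

The results have several limits. They concern the squared loss, a small initial head, and the limit $\sigma\to0$ at fixed $S$. The proof gives no practical estimate of how small $\sigma$ must be. Also, the weights shrink in our regime, whereas they grow in many experiments [7], so other mechanisms are at work there. The cross-entropy loss and heads of order one remain open.

## Appendix A. Proof of Theorem 3.1

Throughout the appendices, $C$ denotes constants that depend only on the quantities fixed in the standing assumption. On $\mathcal K$, the maps $h(x;\cdot)$ and $z_j(x;\cdot)$ are $C$-Lipschitz, $\|H_t\|_F\le R$, and $\|J_t(a,w)\|\le C|a|$.

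If $\eta\|H\|^2\le1$, expanding the square gives the classical inequality (cf. [3])
$$|v-\eta H(H^\top v+e)|^2\le|v|^2+\eta|e|^2-\eta|H^\top v|^2. \tag{A.1}$$
In particular, whenever $w_t\in\mathcal K$,
$$|a_{t+1}|^2\le|a_t|^2+\eta\sigma^2-\eta|f_t|^2. \tag{A.2}$$

Let $w^{(\ell)}=(W^\ell,b^\ell,\dots,b^L)$, so that $\mathcal E_\ell=|w^{(\ell)}|^2$. Every $h^\pi$ is linear in $w^{(\ell)}$, so $\langle w^{(\ell)},\nabla_{w^{(\ell)}}f\rangle=f=\langle a,\nabla_af\rangle$. Hence one step changes $\mathcal E_\ell$ by $-2\eta\langle r_t,f_t\rangle+|\Delta w_t^{(\ell)}|^2$ and changes $|a|^2$ by $-2\eta\langle r_t,f_t\rangle+|\Delta a_t|^2$. Subtracting and summing,
$$\mathcal E_\ell(w_t)+\sum_{i<t}|\Delta a_i|^2=\mathcal E_\ell(w_0)+|a_t|^2-|a_0|^2+\sum_{i<t}|\Delta w_i^{(\ell)}|^2. \tag{A.3}$$

**Lemma A.1.** *For each $S'>0$ there is $\delta_0\in(0,1]$ with the following property. If $\delta\le\delta_0$, $\sigma^2t\le S'$, and $|a_i|\le\delta$ for all $i\le t$, then $w_i\in\mathcal K$ for all $i\le t$ and*
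$$\sum_{i<t}|\Delta w_i|^2\le C(1+S')\delta^2 .$$

*Proof.* By induction, assume $w_i\in\mathcal K$ for $i<t$. Summing (A.2) gives $\sum_{i<t}|f_i|^2\le1/\eta+S'$, so $\sum_{i<t}|r_i|^2\le C(1+S')$. The displayed bound follows from $|\Delta w_i|\le C\delta|r_i|$. By (A.3), $\mathcal E_\ell(w_t)\le\mathcal E_\ell(w_0)+\delta^2+C(1+S')\delta^2$. Thus $w_t\in\mathcal K$ if $\delta_0$ is small. ∎

To prove Theorem 3.1, apply Theorem 4.1 with $\delta$ small in terms of $S$ and $\gamma$. Then use Lemma A.1 with $S'=KS$, and (A.3). ∎

## Appendix B. Proof of Theorem 3.2

Let $D_k=\max_x|F_k(x)-F_{k-1}(x)|$, and apply Theorem 3.1 with a small $\gamma'$. On the resulting event,
$$D_k\le R|a_{kK}-a_{T_k}|+C\gamma'|w_{kK}-w_{T_k}|.$$
The Cauchy–Schwarz inequality gives
$$\sum_{k\le M}D_k^2\le K(R^2+C^2\gamma'^2)(\mathcal B+\gamma').$$
Since $M\sigma^2\to S$, this proves the first claim.

Let $g_k$ be $F_k/\sigma$ clipped to $[-1,1]$. Clipping does not increase the loss and is 1-Lipschitz, so
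$$G_k\le2\epsilon_k\int y\,g_k(x)\,d\mu_k\le2\epsilon_k\int y\,g_{k-1}(x)\,d\mu_k+\frac{2D_k}{\sigma}.$$
The first term on the right is a bounded martingale difference, so its average tends to zero in probability, uniformly over tasks. The average of the second is bounded using the first claim and Cauchy–Schwarz. ∎

## Appendix C. Proof of Theorem 4.1

Put $S'=KS+1$. We may assume $\delta\le\delta_0(S')$ and $\delta^2\le1/8$. Fix $\kappa\in(0,1/8]$, and define
$$t_0=0,\qquad t_{i+1}=t_i+K\big\lceil(|a_{t_i}|^2+\kappa)^{-1}\big\rceil .$$
Let $t_*$ be the first $t_i$ for which $|a_{t_i}|>\delta/2$ or $t_i\ge KS/\sigma^2$.

Each block has at most $K\lceil1/\kappa\rceil$ steps. For small $\sigma$ we therefore have $\sigma^2t_*\le S'$. Induction with (A.2) and Lemma A.1 then shows that $|a_t|\le\delta$ and $w_t\in\mathcal K$ for all $t\le t_*$ and every choice of signs. So Theorem 4.4 applies, conditionally on the past, to each block before $t_*$.

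On $[0,1/8]$, the function
$$\psi(v)=\log\log\frac1\kappa-\log\log\frac1{v+\kappa}$$
is nonnegative, increasing and concave. At $v=\rho^2-\kappa$ its derivative is $1/(\rho^2\log\rho^{-2})$. By concavity and Theorem 4.4, the expected increase of $\psi(|a|^2)$ over block $i$ is at most $C\sigma^2\rho^{-2}\le C\sigma^2(t_{i+1}-t_i)$. Optional stopping and Markov's inequality give
$$P\big(|a_{t_*}|>\delta/2\big)\le\frac{\psi(|a_0|^2)+CS'}{\psi(\delta^2/4)}.$$
Outside this event, $t_*\ge KS/\sigma^2$ and the conclusion holds. As $\sigma\to0$, the numerator tends to $CS'$, which does not depend on $\kappa$. The denominator tends to infinity as $\kappa\to0$. ∎

## Appendix D. Proof of Lemma 4.3

Take $w^*=0$. Constant functions $\lambda_i$ impose no condition. Call a function *adapted* if its gradient is tangent to each hyperplane $\{\lambda_i=0\}$ at every point of that hyperplane.

Apply Theorem 4.2 to these hyperplanes together with the $q$ coordinate hyperplanes, and assume $c\ge1$. For each unit vector $v$ we obtain an adapted $\Phi_v$ with $\Phi_v(0)=0$ and $\Phi_v(v)=1$. The coordinate hyperplanes force $\nabla\Phi_v(0)=0$. Hence $|\nabla\Phi_v(w)|\le c|w|$ and $|\Phi_v(w)|\le c|w|^2$.

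Let $U=\sum_v\Phi_v^2$, where $v$ runs over a fixed finite $1/(8c)$-net of the unit sphere. Then $U$ is adapted. If $\big||w|-1\big|\le1/(8c)$, some $v$ in the net lies within $1/(4c)$ of $w$, so $U(w)\ge1/4$. Also, $U\le1/16$ on a ball $|w|\le r_0$, where $r_0>0$ depends only on $N$ and $q$.

Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals 0 on $[0,1/16]$ and 1 on $[1/4,\infty)$. Set $\chi=\vartheta(U)$ on the unit ball and $\chi=1$ outside it. Then $\chi$ is adapted, vanishes for $|w|\le r_0$, and has $C$-Lipschitz gradient.

These constants do not depend on the positions of the hyperplanes. Applying the construction to rescaled hyperplanes therefore gives, for each $k\in\mathbb Z$, an adapted $\chi_k$ with values in $[0,1]$. It vanishes for $|w|\le r_02^k$, equals 1 for $|w|\ge2^k$, and has $C4^{-k}$-Lipschitz gradient. Put
$$\Psi=4\sum_{k\in\mathbb Z}4^k\chi_k .$$
Then $|w|^2\le\Psi(w)\le C|w|^2$. Near any $w\ne0$, a bounded number of terms are nonconstant. So $\Psi$ is adapted, $|\nabla\Psi(w)|\le C|w|$, and $\nabla\Psi$ is $C$-Lipschitz.

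Finally, let $w'$ be the projection of $w$ onto $\{\lambda_i=0\}$. Then
$$|\langle\nabla\lambda_i,\nabla\Psi(w)\rangle|=|\langle\nabla\lambda_i,\nabla\Psi(w)-\nabla\Psi(w')\rangle|\le C|\nabla\lambda_i|\,|w-w'|=C|\lambda_i(w)|.\qquad∎$$

## Appendix E. Proof of Theorem 4.4

We number steps and tasks from the start of the block. Write $H_t=H_t(w_t)$, $\bar H_t=H_t(\bar w)$ and $\Lambda=\log(2n)$. Note that
$$n\rho^2\le2K,\qquad 1\le\Lambda\le C\log(1/\rho^2).$$
Constants in $O(\cdot)$ may depend on $\kappa$, and $n=O(1)$ in this sense. Constants $C$ do not depend on $\kappa$. By (A.2), $|a_t|\le\rho$ throughout the block when $\sigma$ is small. Let $\mathcal F_l$ be generated by the signs with $T_k<l$, so that $\theta_l$ is $\mathcal F_l$-measurable.

### E.1 A linear reference process

Define
$$\xi_0=0,\qquad s_t=\bar H_t^\top\xi_t-\epsilon_{k(t)}y_t,\qquad\xi_{t+1}=\xi_t-\eta\bar H_ts_t .$$
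This process is linear in the signs. Thus $\xi_t=\sum_k\epsilon_k\xi_{t,k}$ and $s_t=\sum_{k:T_k\le t}\epsilon_ks_{t,k}$ with deterministic coefficients. By (A.1), $\xi_t$ and $s_t$ are $O(1)$.

**Lemma E.1.** *For all $t$ and $l$,*
$$\mathbb E|\xi_t|^2\le C,\qquad\mathbb E|s_t|^2\le C,\qquad\sum_{k:T_k<l}\ \sum_{l\le t<n}|s_{t,k}|^2\le C .$$

*Proof.* Fix $t$. Let $\Pi_t=I$ and $\Pi_i=\Pi_{i+1}(I-\eta\bar H_i\bar H_i^\top)$ for $i<t$. Then
$$\xi_t=\eta\sum_{i<t}\epsilon_{k(i)}\Pi_{i+1}\bar H_iy_i .$$
Since $0\preceq\eta\bar H_i\bar H_i^\top\preceq I$, we have $\eta\|\Pi_{i+1}\bar H_i\|_F^2\le\|\Pi_{i+1}\|_F^2-\|\Pi_i\|_F^2$. Independence between tasks, Cauchy–Schwarz within tasks, and telescoping give
$$\mathbb E|\xi_t|^2\le K\eta^2\sum_{i<t}\|\Pi_{i+1}\bar H_i\|_F^2\le K\eta p .$$
The second bound follows.

For the third, let $l'$ be the first multiple of $K$ with $l'\ge l$. The steps in $[l,l')$ contribute at most $K\max_t\mathbb E|s_t|^2$. Every task with $T_k<l$ has ended by time $l'$, so (A.1) with $e=0$ gives $\eta\sum_{t\ge l'}|s_{t,k}|^2\le|\xi_{l',k}|^2$. The right side sums over $k$ to $\mathbb E|\xi_{l'}|^2\le C$. ∎

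**Lemma E.2.** *Fix $0\le i<j\le n$. For $i\le l\le t<j$, let $Y_{t,l}\in\mathbb R^m$ be $\mathcal F_l$-measurable, with $Y_{t,i}=0$ and $\mathbb E|Y_{t,t}-Y_{t,l}|^2\le V(t-l)$. Then*
$$\Big|\mathbb E\sum_{t=i}^{j-1}\langle s_t,Y_{t,t}\rangle\Big|\le C(j-i)\sqrt{V\Lambda}.$$

*Proof.* We split $s_t$ by task. Since $\sum_t\mathbb E|Y_{t,t}|^2\le V(j-i)^2$, Lemma E.1 and Cauchy–Schwarz bound the contribution of the tasks with $T_k<i$ by $C(j-i)\sqrt V$. A task with $T_k=t$ contributes zero at time $t$, because its sign is independent of $\mathcal F_t$.

For integers $0\le g\le\log_2n$, let $s_t^{(g)}$ be the part of $s_t$ that comes from tasks with $T_k\ge i$ and $2^g\le t-T_k<2^{g+1}$. It has mean zero and is independent of $\mathcal F_l$ for $l=\max\{i,t-2^{g+1}\}$. Hence
$$\big|\mathbb E\langle s_t^{(g)},Y_{t,t}\rangle\big|=\big|\mathbb E\langle s_t^{(g)},Y_{t,t}-Y_{t,l}\rangle\big|\le\big(2V\,2^g\,\mathbb E|s_t^{(g)}|^2\big)^{1/2}.$$
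There are at most $C(j-i)\Lambda$ pairs $(t,g)$. By Lemma E.1,
$$\sum_{t,g}2^g\,\mathbb E|s_t^{(g)}|^2\le\sum_{k,t:\ i\le T_k<t<j}(t-T_k)|s_{t,k}|^2\le\sum_{l=i+1}^{j-1}\ \sum_{k,t:\ T_k<l\le t<n}|s_{t,k}|^2\le C(j-i).$$
Cauchy–Schwarz over the pairs $(t,g)$ finishes the proof. ∎

### E.2 Reduction to small residuals

If $\sum_{t<n}|f_t|^2\ge n\sigma^2$ for every choice of signs, then (A.2) gives $|a_n|\le|\bar a|$ and we are done.

Otherwise, for one choice of signs all $f_t$ are $O(\sigma)$. For this choice $\theta_t-(\bar a,\bar w)=O(\sigma)$, and so $\bar H_t^\top\bar a=O(\sigma)$ for all $t<n$. The last statement does not involve the signs. It gives $|r_t|\le O(\sigma)+C|\theta_t-(\bar a,\bar w)|$ for every choice of signs. Induction over the $O(1)$ steps yields
$$r_t=O(\sigma),\qquad a_t-\bar a=O(\sigma),\qquad w_t-\bar w=O(\sigma). \tag{E.1}$$
We assume (E.1) from now on, and define
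$$d_t=r_t-\sigma s_t,\qquad Q=\sigma^{-2}\sum_{t<n}\mathbb E|d_t|^2,\qquad A=\max_{0\le i<j\le n}\frac{\mathbb E|w_j-w_i|^2}{\sigma^2\rho^2(j-i)} .$$

### E.3 Movement of the hidden layers

**Lemma E.3.** *For small $\sigma$, we have $A\le C(\Lambda+Q)$.*

*Proof.* For each input $x$, unit $u$ and pattern $\pi$, let $\lambda^\pi_{u,x}$ be the first-order Taylor polynomial of $z_u^\pi(x;\cdot)$ at $\bar w$. The number of these affine functions depends only on $\mathcal X$ and the architecture. Fix $i<j$, and take $\Psi$ from Lemma 4.3 with $w^*=w_i$. There are finitely many possible values of $w_i$, so $\Psi$ can be chosen $\mathcal F_i$-measurable. Put
$$\varphi_t(w)=J_t(\bar a,w)^\top\nabla\Psi(w).$$
On $\mathcal K$ we have $|\varphi_t(w)|\le C\rho|w-w_i|$. We claim that any two iterates $w,w'$ of the block satisfy
$$|\varphi_t(w')-\varphi_t(w)|\le C\rho|w'-w|+O(\sigma^2). \tag{E.2}$$

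Consider one input $x$ of the minibatch, with patterns $\pi$ at $w$ and $\pi'$ at $w'$. Change the slopes from $\pi$ to $\pi'$ one unit at a time, starting with the last layer. When unit $u$ is changed, its pre-activation is still $z_u^\pi$, and the features are affine in its output. This gives the polynomial identity
$$h^{\pi'}-h^\pi=\sum_u(\pi'_u-\pi_u)\,z_u^\pi\,c_u, \tag{E.3}$$
where the vector polynomials $c_u$ belong to a fixed finite family.

By (E.1), $\nabla\Psi=O(\sigma)$ at all iterates. So, up to $O(\sigma^2)$ and the factor $m^{-1/2}$, the corresponding coordinate of $\varphi_t(w')-\varphi_t(w)$ is
$$\bar a^\top Dh^{\pi'}(\bar w)\big(\nabla\Psi(w')-\nabla\Psi(w)\big)+\bar a^\top D(h^{\pi'}-h^\pi)(\bar w)\,\nabla\Psi(w).$$
The first term has absolute value at most $C\rho|w'-w|$.

For the second, suppose $\pi'_u\ne\pi_u$. Exactly one of $z_u(x;w)$ and $z_u(x;w')$ is positive, so
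$$|z_u^\pi(x;w)|=|z_u(x;w)|\le C|w'-w|.$$
Hence $z_u^\pi(x;\bar w)=O(\sigma)$, and Lemma 4.3 gives
$$|\langle\nabla z_u^\pi(x;\bar w),\nabla\Psi(w)\rangle|\le C|\lambda^\pi_{u,x}(w)|\le C|w'-w|+O(\sigma^2).$$
The product rule applied to (E.3) now proves (E.2).

Since $\nabla\Psi$ is Lipschitz and $J_t$ is linear in $a$,
$$|w_j-w_i|^2\le\Psi(w_j)\le\sum_{t=i}^{j-1}\Big[-\eta\langle\sigma s_t+d_t,\varphi_t(w_t)\rangle+C\rho^2|r_t|^2\Big]+O(\sigma^3).$$
Take expectations and divide by $\sigma^2\rho^2(j-i)$. The terms are bounded as follows.

- By (E.2), Lemma E.2 applies to $Y_{t,l}=\varphi_t(w_l)$ with $V=C\sigma^2\rho^4(A+1)$ when $\sigma$ is small. The terms with $s_t$ contribute at most $C\sqrt{(A+1)\Lambda}$.
- By Cauchy–Schwarz, the terms with $d_t$ contribute at most $C\sqrt{AQ}$.
- By Lemma E.1, the terms with $|r_t|^2$ contribute at most $C(1+Q)$.

The remainder is at most 1 for small $\sigma$. Maximizing over $i<j$ gives
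$$A\le C\big(\sqrt{(A+1)\Lambda}+\sqrt{AQ}+1+Q\big),$$
which implies the lemma. ∎

### E.4 Growth of the head

Let $u_t=a_t-\sigma\xi_t$ and $e_t=(H_t-\bar H_t)^\top\bar a$. The definitions and (E.1) give
$$u_{t+1}=u_t-\eta H_td_t-\eta\sigma(H_t-\bar H_t)s_t, \tag{E.4}$$
$$d_t=H_t^\top u_t+O(\sigma^2)=\bar H_t^\top u_t+e_t+O(\sigma^2). \tag{E.5}$$
Square (E.4), using $u_t=\bar a+O(\sigma)$, $d_t=O(\sigma)$, $\eta\|H_t\|^2\le1$ and the first equality in (E.5). This gives
$$|u_{t+1}|^2\le|u_t|^2-\eta|d_t|^2-2\eta\sigma\langle s_t,e_t\rangle+O(\sigma^3).$$
Apply Lemma E.2 with $i=0$, $j=n$, $Y_{t,l}=(H_t(w_l)-\bar H_t)^\top\bar a$ and $V=C\sigma^2\rho^4A$. Since $n\rho^2\le2K$,
$$\mathbb E|u_n|^2\le|\bar a|^2+\sigma^2\big(-\eta Q+C\sqrt{A\Lambda}\big)+O(\sigma^3). \tag{E.6}$$

It remains to bound the correlation of $u_n$ with $\xi_n$. By (E.4) and (E.5),
$$u_{t+1}=u_t-\eta\bar H_t(\bar H_t^\top u_t+e_t)+O(\sigma^2).$$
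Hence $u_n$ equals a deterministic vector plus $v_n+O(\sigma^2)$, where $v_0=0$ and $v_{t+1}=v_t-\eta\bar H_t(\bar H_t^\top v_t+e_t)$. By (A.1),
$$\mathbb E|v_n|^2\le\eta\sum_{t<n}\mathbb E|e_t|^2\le C\sigma^2\rho^4n^2A\le C\sigma^2A .$$
Since $\mathbb E\xi_n=0$, Lemma E.1 gives $|\mathbb E\langle u_n,\xi_n\rangle|\le C\sigma\sqrt A+O(\sigma^2)$.

Now use $a_n=u_n+\sigma\xi_n$, together with (E.6) and Lemmas E.1 and E.3. For small $\sigma$,
$$\frac{\mathbb E|a_n|^2-|\bar a|^2}{\sigma^2}\le-\eta Q+C\sqrt{\Lambda(\Lambda+Q)}+C\le C'\Lambda .$$
This proves Theorem 4.4. ∎

## Appendix F. Proof of Theorem 5.1

Choose a closed ball $\mathcal U\subset\mathcal K$ about $w_0$ on which $H^\top H\succeq\mu I$. The orthogonal projector $P(w)$ onto the column space of $H(w)$ is Lipschitz on $\mathcal U$. Note that $0<\beta\le1$. We show by induction that, for small $c'>0$ and all $t\le c'/\sigma^2$,
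$$w_t\in\mathcal U,\qquad|(I-P(w_t))a_t|\le\sigma,\qquad|f_t|\le2\sigma/\beta .$$

While these bounds hold, we have $|r_t|\le3\sigma/\beta$ and $|a_t|\le\sigma+|f_t|/\sqrt\mu\le C\sigma$. Hence $|a_{t+1}|\le C\sigma$ and $|\Delta w_t|\le C\sigma^2$. This preserves the first bound if $c'$ is small.

Since $\Delta a_t$ lies in the range of $P(w_t)$, the quantity $|(I-P(w_t))a_t|$ grows by at most $C\sigma^3$ per step. This preserves the second bound.

Finally,
$$f_{t+1}=f_t-\eta H(w_t)^\top H(w_t)\,r_t+O(\sigma^3).$$
So $|f_{t+1}|\le(1-\beta)|f_t|+\sigma+C\sigma^3$, which preserves the third bound for small $\sigma$.

The same equation shows that, within a task, the residual contracts by the factor $1-\beta$ at each step, up to $O(\sigma^3)$. Its final norm is at most $3\beta^{-1}(1-\beta)^K\sigma+O(\sigma^3)$. The theorem follows with $c=c'/K$. ∎

## Appendix G. Proof of Corollary 5.3

Let $y$ be the signed label vector of task $k$, whose entries are independent and uniform on $\pm m^{-1/2}$. Write $H=H(w_{T_k})$, and set
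$$Z_k=\mathbf 1\{w_{T_k}\in\mathcal K\}\,\min\Big\{\frac{|\Delta a_{T_k}|^2}{\eta^2\sigma^2},\,R^2\Big\}.$$
For at least one of $y$ and $-y$, we have $|H(f_{T_k}-\sigma y)|\ge\sigma|Hy|$. Thus, when $w_{T_k}\in\mathcal K$, the mean of $Z_k$ given the earlier tasks is at least
$$\tfrac12\mathbb E_y|Hy|^2=\frac{\|H\|_F^2}{2m}.$$
The $Z_k$ are bounded, so their average differs from the average of their conditional means by a quantity that tends to zero in probability. By Theorem 3.1, for any $\gamma'>0$, with high probability all $w_{T_k}$ lie in $\mathcal K$ and $\sum_{k\le M}Z_k\le(\mathcal B+\gamma')/(\eta^2\sigma^2)$. Since $\|H\|_F^2=m^{-1}\sum_x|h(x;w_{T_k})|^2$, the claim follows. ∎
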